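# Pivoted QR Can Fail on Polynomial Bases: Worst-Case Lebesgue Constants of Approximate Fekete Points

Claude

*Autonomous unpublished manuscript*

## Abstract

QR factorization with column pivoting (QRCP), applied to a Vandermonde matrix, is a standard way to compute interpolation nodes, known as approximate Fekete points. We show that in exact arithmetic their Lebesgue constants need not grow polynomially. For the orthonormal Legendre basis sampled at the Gauss and Lobatto nodes of degree $n$, with about $n^{1/4}$ fewer basis functions than Lobatto nodes, the Lebesgue constant is at least $\exp(cn^{1/4})$. The same growth occurs, with the basis orthonormalized on the mesh, for a well-separated optimal admissible mesh that we construct. Conversely, for the orthonormalized algorithm on every weakly admissible mesh of an interval, the Lebesgue constant is at most $\exp(Cn^{1/3}\log^{2/3}n)$, so interpolation converges for all analytic functions. This convergence theorem fails in every dimension $d\ge2$: we construct a weakly admissible mesh of the cube and an entire function whose interpolants at approximate Fekete points diverge.

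## 1 Introduction

QRCP [6] selects columns greedily, by largest residual norm. Kahan [15] showed that the selected block can be exponentially ill-conditioned. Chen, Liu, He and Dong [8] recently answered a question from a Simons workshop [1] by showing that superpolynomial growth persists for matrices with orthonormal rows and bounded coherence. Both constructions start from a triangular factor designed to be bad. They leave open whether the failure occurs in the structured classes of matrices on which QRCP is used.

Polynomial interpolation supplies one of the main such classes. Given a finite mesh and a polynomial basis, QRCP extracts *approximate Fekete points* from the transposed Vandermonde matrix [5, 16]. On weakly admissible meshes these points have the same limiting distribution as true Fekete points [4], and their computed Lebesgue constants are small. However, the limiting distribution does not control the Lebesgue constant. To our knowledge, it was not known whether this constant grows polynomially, even on an interval. Nor was it known whether the interpolants of an analytic function of several variables must converge.

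We answer both questions negatively, and we prove a bound that limits the failure on an interval.

**Contributions.**

1. We prove that QRCP fails on a classical matrix, the Legendre–Vandermonde matrix at Gauss and Lobatto nodes. Only its two dimensions are chosen (Theorem 1).
2. We obtain the same stretched-exponential growth with orthonormal rows, on a constructed mesh of linear size that is well separated and has norming constant at most $2$ (Theorem 2).
3. We prove an upper bound with exponent $1/3$ for all weakly admissible meshes of an interval and all polynomially conditioned bases (Theorem 3).
4. In each dimension $d\ge2$, we construct a weakly admissible mesh on which total-degree interpolation diverges for an entire function (Theorem 4).

Section 2 describes earlier work, Section 3 fixes the setting, and Section 4 states the results and outlines the arguments. Section 5 discusses their limits. Complete proofs are in Appendices A–C.

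## 2 Related work

**Conditioning of pivoted QR.** For an $N\times k$ matrix with orthonormal columns, Drmač and Gugercin [10] bound the inverse of the selected block by $O(\sqrt N\,2^k)$. The construction in [8] gives growth $\exp(c\sqrt k)$ at bounded coherence. We take from [8] and [15] the principle that slowly decreasing pivots can hide a large inverse. Other pivot rules have polynomial guarantees [9, 14]. Theorem 1 is similar in purpose to the examples of Wright [19] and Foster [12], who found large growth for Gaussian elimination in problems arising from applications.

**Greedy interpolation nodes.** Admissible meshes were introduced by Calvi and Levenberg [7]. The extraction algorithm is due to Bos and Levenberg [5] and Sommariva and Vianello [16], and its asymptotic theory is in [4]. Leja points are the other standard greedy construction. On an interval, their Lebesgue constants are subexponential [18] and in fact polynomial [2]. Theorems 1 and 2 show that the latter property has no general analogue for QRCP.

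**Equal-weight quadrature.** Theorem 2 uses a quadrature rule obtained by moving well-distributed points until they integrate polynomials exactly. This idea is familiar from work on spherical designs [3] and Chebyshev-type quadrature [13]. We prove the version we need, in which some nodes are prescribed.

## 3 Framework

Let $\mathcal P$ be a $k$-dimensional space of real polynomials on $K=[-1,1]^d$, and let $\|\cdot\|_\infty$ be the supremum norm on $K$. Fix a basis $\phi_1,\dots,\phi_k$, and let $\|\cdot\|$ be the Euclidean norm that makes it orthonormal. For a finite mesh $Y\subset K$, put $V=(\phi_j(y))_{y,j}$. We assume that $V$ has rank $k$.

After QRCP on $V^T$ has selected $S\subset Y$, the squared residual of column $y$ is
$$
r_S(y)=\max\{p(y)^2:\ p\in\mathcal P,\ \|p\|\le1,\ p|_S=0\}.
$$
The next pivot maximizes $r_S$ over $Y$. All results below hold for every way of breaking ties. Rescaling the norm does not affect the pivots.

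Write $X$ for the set of $k$ pivots, $L_x\in\mathcal P$ for its Lagrange polynomials, and $I_X$ for the interpolation operator. The Lebesgue constant is
$$
\Lambda(X)=\Big\|\sum_{x\in X}|L_x|\Big\|_\infty .
$$
The *orthonormalized algorithm* uses $\|p\|^2=\sum_{y\in Y}p(y)^2$. Then $V^T$ has orthonormal rows, as in [8], and the result depends only on $\mathcal P$ and $Y$.

Let $\mathcal P_n$ denote the polynomials of total degree at most $n$. A sequence of meshes $Y_n$ is *weakly admissible* if
$$
\|p\|_\infty\le C_n\max_{Y_n}|p|\qquad(p\in\mathcal P_n),
$$
with $C_n$ and $|Y_n|$ bounded polynomially in $n$. It is *optimal admissible* if $C_n=O(1)$ and $|Y_n|=O(n^d)$.

We write $P_n$ and $T_n$ for the Legendre and Chebyshev polynomials. The letters $c,C$ denote positive constants that may change from line to line.

## 4 Open problems and resolutions

### 4.1 Overview

| Problem | Resolution | Details |
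|---|---|---|
| Polynomial growth on an interval | counterexamples | Appendix A |
| Convergence on an interval | upper bound with exponent $1/3$ | Appendix B |
| Convergence in dimension $d\ge2$ | divergence for an entire function | Appendix C |

### 4.2 Problem I: Lebesgue constants on an interval

**Background.** The $n+1$ Lobatto nodes are the zeros of $(1-x^2)P_n'$, and the $n$ Gauss nodes are the zeros of $P_n$. The Lobatto nodes are the true Fekete points of degree $n$, so they appear to be a safe mesh for a slightly lower degree.

**Theorem 1 (Failure on a Legendre–Vandermonde matrix).** *There is an absolute constant $C_1$ with the following property. Let $m\ge1$, $n\ge C_1m^4$ and $k=n+1-m$. Let $Y$ consist of the Lobatto nodes and any subset of the Gauss nodes. Then QRCP in the basis $\sqrt{2j+1}\,P_j$, $0\le j<k$, selects a set $X$ containing $1$, and*
$$
\Lambda(X)\ge\|L_1\|_\infty\ge (n+1)^{-3/2}\Big(\frac{n}{C_1m^4}\Big)^{(m-1)/3}.
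$$
*In particular, $m=\lfloor(n/(8C_1))^{1/4}\rfloor$ gives $\Lambda(X)\ge\exp(cn^{1/4})$ for all large $n$.*

The full matrix $V$ has condition number $O(n)$, because all Gauss and Lobatto weights lie in $[2/(n(n+1)),2]$. The selected block $V_X$ satisfies $\|V_X^{-1}\|_2\ge\|L_1\|\ge\|L_1\|_\infty/k$. Thus a fixed $m$ already produces any prescribed polynomial growth.

Orthonormalizing on the mesh does not remove the obstruction.

**Theorem 2 (Failure on an optimal admissible mesh).** *There are absolute constants $c,C>0$ such that, for every large $k$, there is a mesh $Y\subset[-1,1]$ with the following properties.*

1. *$|Y|\le Ck$, and the angles $\arccos y$, $y\in Y$, are at least $c/k$ apart.*
2. *$\|p\|_\infty\le2\max_Y|p|$ for all $p\in\mathcal P_{k-1}$.*
3. *The orthonormalized algorithm for $\mathcal P_{k-1}$ gives $\Lambda(X)\ge\exp(ck^{1/4})$.*

Nevertheless, polynomials of one variable cannot reproduce the growth $\exp(c\sqrt k)$ of [8] on a weakly admissible mesh.

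**Theorem 3 (Upper bound on an interval).** *Let $\mathcal P=\mathcal P_{k-1}$ on $[-1,1]$ and $M\ge k\ge2$. Suppose that, for all $p\in\mathcal P$,*
$$
\|p\|_\infty\le M\max_Y|p|,\qquad M^{-1}\|p\|_\infty\le\|p\|\le M\|p\|_\infty .
$$
*Then, with an absolute constant $C$,*
$$
\log\Lambda(X)\le C\big(k^{1/3}\log^{2/3}M+\log M\big).
$$

For the orthonormalized algorithm on a weakly admissible mesh, $M$ is polynomial in $k$. Hence $\Lambda(X)^{1/k}\to1$. By Lebesgue's inequality, the interpolants of every function analytic near $[-1,1]$ converge at the geometric rate of best approximation.

#### 4.2.1 Proof sketch

For the lower bounds, we write the norm as $\sum_i p(x_i)^2/a_i$ on $k+m$ nodes. The residual at an unselected node is then $a_i(1-h_i)$. Here $h_i$ is a leverage score for weighted polynomials of degree less than $m$ on the unselected nodes.

If the $a_i$ vary by a constant factor across the interval, QRCP sweeps through the nodes in roughly decreasing order of $a_i$. At the edge of the sweep, $h_i=O(m^2/k)$, and this bound persists across a layer of width $m^{-2}$. The $a_i$ change by order $m^{-2}$ across that layer. The sweep therefore continues when $m^4\ll k$, and it selects every node in an interval of fixed length. That interval is slightly oversampled, which forces a Lagrange polynomial of size $e^{cm}$, up to a polynomial factor.

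For the upper bound, we show that a Lagrange polynomial of size $e^H$ forces about $H/\log k$ singular values of $V_X$ below $e^{-cH}$. A determinant inequality shows that QRCP permits only $O(k\log k/H^2)$ such singular values. Comparing the two counts gives $H^3=O(k\log^2k)$.

### 4.3 Problem II: Convergence in several variables

**Background.** Approximate Fekete points are most useful in several variables, where few explicit node sets are available. Their equidistribution theorem holds in every dimension [4]. The convergence statement following Theorem 3 does not.

**Theorem 4 (Runge phenomenon).** *For every $d\ge2$ there is a weakly admissible mesh $(Y_n)$ of $[-1,1]^d$ with the following property. If $X_n$ is any output of the orthonormalized algorithm for $\mathcal P_n$ on $Y_n$, then*
$$
\Lambda(X_n)\ge(\log n)^{n/20}
$$
*for all large $n$. For each such sequence $(X_n)$ there is an entire function $F$, depending only on the first coordinate, with*
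$$
\limsup_{n\to\infty}\|I_{X_n}F\|_\infty=\infty .
$$

#### 4.3.1 Proof sketch

We place nodes on about $n/8$ ellipses inscribed in the square and complete them to a norming set of $k+1$ points. Polynomial values on this set satisfy exactly one linear relation. By displacing one node per ellipse, we make its coefficients decrease by a factor $\sqrt{\log n}$ from each ellipse to the next.

Each ellipse carries at least $n$ nodes of comparable coefficient. A relative increase of $O(\log n/n)$ in mesh multiplicity per ellipse therefore forces QRCP to exhaust the ellipses in order. The total multiplicity stays polynomial, while the one omitted node has a superexponentially small coefficient.

## 5 Discussion

The failure in Theorem 1 needs no adjusted entries and no special tie-breaking. Its slow rate is consistent with good performance at moderate degrees. We have not optimized the constants or determined numerically where the growth becomes visible.

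Several questions remain. On an interval, the worst-case exponent lies between $1/4$ and $1/3$, and we do not determine it. Theorem 1 uses the Legendre basis without orthonormalization on the mesh, while Theorem 2 uses a mesh designed for the purpose. The meshes in Theorem 4 contain tight clusters and are only shown to be weakly admissible. Thus polynomial bounds for the orthonormalized algorithm on particular standard grids remain possible. They cannot follow from admissibility alone.

## References

1. N. Amsel et al. Linear systems and eigenvalue problems: open questions from a Simons workshop. arXiv:2602.05394, 2026.
2. V. Andrievskii and F. Nazarov. A simple upper bound for Lebesgue function associated with Leja points on the real line. *J. Approx. Theory*, 2022.
3. A. Bondarenko, D. Radchenko and M. Viazovska. Well-separated spherical designs. *Constr. Approx.*, 2015.
4. L. Bos, J.-P. Calvi, N. Levenberg, A. Sommariva and M. Vianello. Geometric weakly admissible meshes, discrete least squares approximations and approximate Fekete points. *Math. Comp.*, 2011.
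5. L. Bos and N. Levenberg. On the calculation of approximate Fekete points: the univariate case. *Electron. Trans. Numer. Anal.*, 2008.
6. P. Businger and G. H. Golub. Linear least squares solutions by Householder transformations. *Numer. Math.*, 1965.
7. J.-P. Calvi and N. Levenberg. Uniform approximation by discrete least squares polynomials. *J. Approx. Theory*, 2008.
8. L. Chen, Z. Liu, W. He and B. Dong. Iteris: agentic research loops for computational mathematics. arXiv:2606.02484, 2026.
9. A. Damle. Computing strong rank-revealing factorizations for matrices with orthonormal rows. arXiv:2607.13532, 2026.
10. Z. Drmač and S. Gugercin. A new selection operator for the discrete empirical interpolation method. *SIAM J. Sci. Comput.*, 2016.
11. L. Fejér. Bestimmung derjenigen Abszissen eines Intervalles, für welche die Quadratsumme der Grundfunktionen der Lagrangeschen Interpolation im Intervalle ein möglichst kleines Maximum besitzt. *Ann. Scuola Norm. Sup. Pisa*, 1932.
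12. L. V. Foster. Gaussian elimination with partial pivoting can fail in practice. *SIAM J. Matrix Anal. Appl.*, 1994.
13. S. Gilboa and R. Peled. Chebyshev-type quadratures for doubling weights. *Constr. Approx.*, 2017.
14. M. Gu and S. C. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J. Sci. Comput.*, 1996.
15. W. Kahan. Numerical linear algebra. *Canad. Math. Bull.*, 1966.
16. A. Sommariva and M. Vianello. Computing approximate Fekete points by QR factorizations of Vandermonde matrices. *Comput. Math. Appl.*, 2009.
17. G. Szegő. *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.
18. R. Taylor and V. Totik. Lebesgue constants for Leja points. *IMA J. Numer. Anal.*, 2010.
19. S. J. Wright. A collection of problems for which Gaussian elimination with partial pivoting is unstable. *SIAM J. Sci. Comput.*, 1993.

## Appendix A. Proof details for the lower bounds on an interval

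### A.1 Residuals and unselected nodes

Suppose that, for distinct *nodes* $x_1,\dots,x_N$ and numbers $a_i>0$,
$$
\|p\|^2=\sum_{i=1}^N p(x_i)^2/a_i\qquad(p\in\mathcal P).
$$
Let $\mathcal C$ be the space of vectors $(c_i)$ such that $\sum_i c_ip(x_i)=0$ for all $p\in\mathcal P$. Let $S$ be a set of nodes, and let $R$ index the other nodes.

**Lemma 5 (Residual formula).** *In any dimension, for $j\in R$,*
$$
r_S(x_j)=a_j(1-h_j),\qquad h_j=\max_{(c_i)\in\mathcal C}\frac{a_jc_j^2}{\sum_{i\in R}a_ic_i^2},
$$
*where $0/0=0$.*

*Proof.* The vectors $(p(x_i)/\sqrt{a_i})_{i\in R}$ with $p|_S=0$ form the orthogonal complement in $\mathbb R^R$ of $\{(\sqrt{a_i}c_i)_{i\in R}:(c_i)\in\mathcal C\}$. The $j$th diagonal entries of the two orthogonal projectors are $r_S(x_j)/a_j$ and $h_j$. They sum to one. ∎

For the rest of this appendix, $\mathcal P=\mathcal P_{k-1}$ on $[-1,1]$ and $m=N-k$. Let $\omega$ be a polynomial of degree $N$ vanishing at the nodes. Let $\ell_i$ be the Lagrange polynomials of all $N$ nodes.

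A divided difference of order $N-1$ annihilates polynomials of lower degree. Counting dimensions therefore gives
$$
\mathcal C=\{(q(x_i)/\omega'(x_i))_i:\ \deg q<m\}.\tag{A.1}
$$
Suppose that $\deg q<m$, that $|q|\le1$ at every node outside $X$, and that $x_j\in X$. Applying (A.1) to $L_{x_j}$ gives
$$
\|L_{x_j}\|_\infty\ge\frac{|q(x_j)/\omega'(x_j)|}{\sum_i|1/\omega'(x_i)|}.\tag{A.2}
$$

To control mesh points that are not nodes, put $\tau=\max_{i\in R}a_i$. Define $D_i=\tau-a_i$ for $i\in R$ and $D_i=\tau$ otherwise, so that all $D_i\ge0$. The Lagrange formula and Cauchy–Schwarz give
$$
r_S(y)\le\sum_{i\in R}a_i\ell_i(y)^2=\tau\sum_i\ell_i(y)^2-\sum_iD_i\ell_i(y)^2.\tag{A.3}
$$

**Lemma 6 (Leverage near an edge).** *Put $b_i=a_i/\omega'(x_i)^2$. Let $I$ be an interval containing no point of $S$, in which every closed subinterval of length $g$ contains a node. Suppose that $j\in R$, that $\operatorname{dist}(x_j,I)\le|I|/m^2$, and that $b_j\le\beta b_i$ for all $x_i\in I$, where $\beta\ge1$. Then*
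$$
h_j\le C\beta m^2g/|I|.
$$

*Proof.* By (A.1), $h_j$ is the maximum of $b_jq(x_j)^2/\sum_{R}b_iq(x_i)^2$ over $\deg q<m$. Normalize $\max_I|q|=1$. Chebyshev's growth bound gives $|q(x_j)|\le T_m(1+2/m^2)\le e^2$. By Markov's inequality, $|q|\ge1/2$ on a subinterval of length $|I|/(4m^2)$. This subinterval contains at least $\lfloor|I|/(8m^2g)\rfloor$ nodes. If that integer is positive, the estimate follows. Otherwise it follows from $h_j\le1$. ∎

### A.2 Estimates for Legendre polynomials

Write $P=P_n$ and $\nu=n(n+1)$, and take the Lobatto nodes as the nodes. Then $\omega=(1-x^2)P'$ satisfies $\omega'=-\nu P$. We use three classical facts.

- The Lobatto rule has weights $2/(\nu P(x_i)^2)$ and is exact through degree $2n-1$.
- Fejér's inequality [11] states that $\sum_i\ell_i(y)^2\le1$ on $[-1,1]$.
- The angle of the $j$th Gauss node lies between $(j-\frac12)\pi/(n+\frac12)$ and $j\pi/(n+\frac12)$ [17, §6.21].

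By interlacing, consecutive Lobatto angles differ by less than $8/n$. Every Gauss angle is at least $1/n$.

Consider Sonin's function $f=P^2+(1-x^2)P'^2/\nu$. It is even, and Legendre's equation gives
$$
f'=2xP'^2/\nu,\qquad ((1-x^2)f)'=-2xP^2.\tag{A.4}
$$
Since $k\le n$, the Legendre norm has, after rescaling, the form in Section A.1 with $a_i=f(x_i)=P(x_i)^2$. All the weights $b_i$ equal $\nu^{-2}$.

Let $0\le x<x'$ be consecutive nodes, and put $\theta=\arccos x$. The values $P(x)$ and $P(x')$ have opposite signs, and $x'-x\le8\theta/n$. By (A.4) and Cauchy–Schwarz,
$$
f(x')-f(x)\ge\frac{2x}{\nu}\,\frac{(P(x')-P(x))^2}{x'-x}\ge\frac{x}{(n+1)\theta}f(x).\tag{A.5}
$$

At a Gauss node $y$, the two monotonicity statements in (A.4) give
$$
\ell_i(y)^2=\frac{(1-y^2)f(y)}{\nu f(x_i)(y-x_i)^2}\ge\frac{\min(1-y^2,\,1-x_i^2)}{\nu(y-x_i)^2}.
$$
Suppose that $y=\cos\varphi\ge0$ and $x_i=\cos\theta$, with $\varphi/2\le\theta\le\varphi+16/n$. For large $n$, both sines are at least $c\varphi$, and $|y-x_i|\le17\varphi|\theta-\varphi|$. Hence
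$$
\ell_i(y)^2\ge\frac{c}{n^2(\theta-\varphi)^2}.\tag{A.6}
$$

### A.3 Proof of Theorem 1

Put
$$
\rho=(C_1m^4/n)^{1/3}\le1,\qquad\delta=(\rho n)^{-1/2}.
$$
Then $\delta/\rho=1/(\sqrt{C_1}m^2)$, $n\delta\ge\sqrt{C_1}$ and $\rho\delta=1/(n\delta)$. The constants $c,C$ below do not depend on the large constant $C_1$.

Assume that all pivots so far are Lobatto nodes. Let $s=\cos\sigma$ be the largest modulus of an unselected node, so that $\tau=f(s)$. We prove by induction that, while $s\ge\rho$, the next pivot is a Lobatto node $x$ with $\arccos|x|<\sigma+\delta$.

**Step 1: an outermost node has a large residual.** The value $s$ never increases. By induction, $I=[-s+\delta,s-\delta]$ contains no pivot. Its length is at least $\rho$. Lemmas 5 and 6 show that an unselected node of modulus $s$ has residual at least
$$
\tau\Big(1-\frac{Cm^2}{\rho n}\Big)=\tau\Big(1-\frac{C}{\sqrt{C_1}}\rho\delta\Big).\tag{A.7}
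$$

**Step 2: inner nodes have smaller residuals.** There are at least $cn\delta$ consecutive pairs of nodes with angles in $[\sigma,\sigma+\delta]$. All these nodes are at least $\rho/2$. By (A.5) and monotonicity, every node $x$ with $\arccos|x|\ge\sigma+\delta$ satisfies
$$
r_S(x)\le f(x)\le\tau(1-c\rho\delta).\tag{A.8}
$$

**Step 3: Gauss nodes have smaller residuals.** Let $y=\cos\varphi$ be a Gauss node. By reflection we may assume $y\ge0$. We claim that
$$
\sum_iD_i\ell_i(y)^2\ge c\tau\rho\delta.\tag{A.9}
$$

Suppose first that $\varphi\le4\delta$. Take consecutive nodes $x<x'$ with angles in $(\varphi,\varphi+16/n]$. By (A.5), $f(x')/f(x)\ge1+c/(n\delta)$. Either $x'$ is selected or $f(x')\le\tau$. In both cases, one of the two nodes has $D_i\ge c\tau/(n\delta)$. By (A.6), it also has $\ell_i(y)^2\ge c$.

Suppose next that $4\delta<\varphi\le\sigma+\delta$. All nodes with angles in $[\varphi-2\delta,\varphi-\delta)$ are selected. There are at least $cn\delta$ of them, and each contributes at least $c\tau/(n\delta)^2$ by (A.6).

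Finally, suppose that $\varphi>\sigma+\delta$. Take a node $x_i$ with angle in $(\varphi,\varphi+8/n]$. It satisfies $\arccos|x_i|\ge\sigma+\delta$, even if it is negative, because $\sigma\le\pi/2-\rho$. Now (A.8) and (A.6) give (A.9).

Fejér's inequality, (A.3) and (A.9) imply $r_S(y)\le\tau(1-c\rho\delta)$. For large $C_1$, both this bound and (A.8) are strictly below (A.7). This completes the induction. The residual (A.7) is positive, so the algorithm cannot have terminated while $s\ge\rho$.

**Step 4: the Lebesgue constant.** We have shown that $X$ contains every Lobatto node of modulus at least $\rho$. Apply (A.2) at $x_j=1$ with $q(x)=T_{m-1}(x/\rho)$, for which $q(1)\ge\rho^{1-m}$. The Lobatto weights sum to $2$, so $\sum_iP(x_i)^{-2}=\nu$ and $\sum_i|P(x_i)|^{-1}\le(n+1)^{3/2}$. Hence $\|L_1\|_\infty\ge(n+1)^{-3/2}\rho^{1-m}$. ∎

### A.4 An equal-weight rule with prescribed nodes

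We now use the Chebyshev nodes $x_i=\cos\theta_i$, where $\theta_i=(i-\frac12)\pi/N$. Fix a continuous function $a_*:[-1,1]\to[1/4,1]$ that equals $1$ for $|x|\le1/2$ and $1/4$ for $|x|\ge2/3$. For a small constant $\eta$, put
$$
a(x)=a_*(x)+\eta^2(\tfrac12-x)\mathbf 1_{[0,1/2]}(x),\qquad a_i=a(x_i).
$$

**Proposition 7.** *There is an absolute $\eta>0$ such that, for all sufficiently large $k$ and $m$, with $N=k+m$, there are a set $\Theta\subset[0,\pi]$ and a number $A>0$ with the following properties.*

1. *$\Theta$ contains every $\theta_i$, and its other points are at least $\eta/N$ from all the $\theta_i$.*
2. *$\Theta$ is $c/N$-separated, and every point of $[0,\pi]$ is within $1/(2N)$ of it.*
3. *$\sum_{\theta\in\Theta}g(\theta)=A\sum_ig(\theta_i)/a_i$ for every cosine polynomial $g$ of degree at most $2k-2$.*

*Proof.* Until $\eta$ is fixed at the end, all constants are independent of $\eta$.

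**Step 1: initial points.** Choose $A\in[\eta^{-2},2\eta^{-2}]$ so that the masses $\mu_i=A/a_i$ have an integer sum. By rounding partial sums, choose integers $n_i$ such that $|\sum_{j\le i}(n_j+1-\mu_j)|\le1$, with sum zero at $i=N$.

From the cell $J_i=[(i-1)\pi/N,i\pi/N]$, remove the open interval of radius $2\eta/N$ about $\theta_i$. Place $n_i$ movable points at the midpoint quantiles of the uniform measure on what remains. Together with the fixed points $\theta_i$, they form the initial set $\Theta$. Let $E(g)$ be the left side of property 3 minus the right side.

Fix a cosine polynomial $u$ with $|u(\theta)-1/a_*(\cos\theta)|\le\eta^2$. For large $N$, we have $|\mu_i-Au|\le C$ on $J_i$. In particular, $n_i\asymp A$ and $|n_{i+1}-n_i|\le C$.

The distribution function of the signed measure defining $E$ is $Au\psi+O(1)$. Here, on each cell, $\psi$ is the distribution function of the uniform probability measure on the punctured cell minus that of the point mass at its centre. The function $\psi$ is odd and has period $\pi/N$. Thus $u\psi$ has no frequency at most $2k-2$ once $2m\ge\deg u$. Integration by parts gives
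$$
E(g)=-\int_0^\pi g'F,\qquad\|F\|_\infty\le C.
$$

Let $W$ be the de la Vallée Poussin kernel of degree at most $4N$ that reproduces degree $2N$. It satisfies
$$
|W(t)|+|W'(t)|/N\le CN(1+N|t|)^{-2}\qquad(|t|\le\pi).\tag{A.10}
$$
Convolving the odd extension of $F$ with $W$, we obtain $E(g)=-\int_0^\pi g'G$. Here $G$ is a sine polynomial of degree at most $4N$, and $\|G\|_\infty\le C$.

**Step 2: correction.** Move each movable point $y$ originating in $J_i$ to
$$
y+\frac{\pi G(y)}{Nn_i}.
$$
Let $\lambda$ be the sum of the oriented length measures along these moves. The new error is represented in the same way by $\widetilde G=W*(G\,d\theta-\lambda)$, where the measure is extended oddly.

Divide $J_i$ into $n_i$ equal intervals, and pair them in order with its movable points. Suppose that every point is within $\eta/N$ of its initial position. Then each move lies within $C\eta/N$ of the paired interval, and its signed length is $G(y)$ times the length of that interval. By (A.10) and Bernstein's inequality $\|G'\|_\infty\le4N\|G\|_\infty$, for $t\in[0,\pi]$,
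$$
|\widetilde G(t)|\le C\eta\|G\|_\infty\int_0^\pi\frac{N\,d\theta}{(1+N|t-\theta|)^2}\le C\eta\|G\|_\infty .
$$
For small $\eta$, this is at most $\|G\|_\infty/2$.

Repeat the correction. The total displacement of each point is at most $C/(AN)\le\eta/N$, which justifies the supposition at every stage. The points converge, and the limit satisfies properties 1 and 3.

**Step 3: spacing.** Initially, consecutive movable points are at least $c/(AN)$ apart. While their distance is at least half its initial value, one correction multiplies it by $1+O(\|G\|_\infty/A)$. This follows from Bernstein's inequality and $|n_{i+1}-n_i|\le C$. The same holds for distances to $0$ and $\pi$, where $G$ vanishes. The norms $\|G\|_\infty$ have a bounded sum, so for small $\eta$ every product of these factors is at least $1/2$. Finally, the covering radius is at most $C\eta/N$. Fixing $\eta$ small proves property 2. ∎

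### A.5 Proof of Theorem 2

Fix $\eta$ as in Proposition 7. Constants may now depend on it. Let $m=\lfloor c_0k^{1/4}\rfloor$, with $c_0$ small, and put $Y=\{\cos\theta:\theta\in\Theta\}$. Separation gives assertion 1. The covering radius and Bernstein's inequality give assertion 2. By property 3, the mesh norm is a multiple of the norm in Section A.1.

For the Chebyshev nodes and $y=\cos\theta$,
$$
\ell_i(y)^2=\frac{T_N(y)^2(1-x_i^2)}{N^2(y-x_i)^2},\qquad
\sum_i\ell_i(y)^2=1+\frac1N\sum_{j=1}^{N-1}\cos2j\theta .\tag{A.11}
$$
The sum is at most $2$, and it is $1+O(1/N)$ for $|y|\le3/4$. Every mesh point that is not a node has $T_N(y)^2\ge\sin^2\eta$.

Put $\delta=N^{-1/2}$. While $[0,1/4]$ contains an unselected node, let $s$ be the smallest one. We prove by induction that the next pivot is a node in $[s,s+\delta]$. The earlier pivots are then nodes in $[0,s+\delta]$, and $\tau=a(s)\ge1+\eta^2/4$. Moreover,
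$$
D_i\ge\eta^2/4\quad(x_i<s),\qquad D_i\ge\eta^2\delta\quad(x_i\ge s+\delta).
$$
Thus nodes outside $[s,s+\delta]$ have residual at most $\tau-c\delta$. The same bound holds at any mesh point $y$ that is not a node, by (A.3), (A.11) and the following three cases.

- If $|y|\le3/4$ and $y\le s+\delta$, there are at least $cN\delta$ nodes in $[y-2\delta,y-\delta)$. Together they contribute at least $c/(N\delta)=c\delta$ to $\sum_iD_i\ell_i(y)^2$.
- If $s+\delta<y\le3/4$, the first node to the right of $y$ contributes at least $c\delta$.
- If $|y|>3/4$, split the nodes at $|x_i|=2/3$. This gives $\sum_ia_i\ell_i(y)^2\le1/2+O(1/N)$.

On the other hand, the weights $b_i=a_i(1-x_i^2)/N^2$ are comparable on $[0,1/2]$. Lemmas 5 and 6, with $I=[s+2\delta,1/2]$, give
$$
r_S(s)\ge\tau-Cm^2/N\ge\tau-Cc_0^2\delta .
$$
For small $c_0$, this completes the induction. Therefore $X$ contains every node in $[0,1/4]$.

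Apply (A.2) at the node nearest $1/8$, with
$$
q(x)=\Big(\frac{4-(x-1/8)^2}{4-1/64}\Big)^{\lfloor(m-1)/2\rfloor}.
$$
This polynomial is bounded by $1$ on $[-1,1]\setminus[0,1/4]$, and it is at least $e^{cm}$ at the chosen node. Hence $\Lambda(X)\ge ce^{cm}/N$, which proves assertion 3. ∎

## Appendix B. Proof details for the upper bound

### B.1 Counting small singular values

Let $U$ be the $k\times k$ triangular factor of the selected block, with diagonal $d_1\ge\dots\ge d_k>0$. The pivot rule gives
$$
\sum_{i=t}^jU_{ij}^2\le d_t^2\qquad(t\le j).\tag{B.1}
$$

**Lemma 8.** *Put $\Gamma=\log(d_1/d_k)$. For $H\ge1$, at most $k\Gamma/H^2$ singular values of $U$ are smaller than $d_ke^{-2H}$.*

*Proof.* Fix $j$, and let $s_t$ be the left side of (B.1). Then
$$
\sum_{i=t}^{j-1}\frac{U_{ij}^2}{d_i^2}\le\sum_{i=t}^{j-1}\frac{s_i-s_{i+1}}{s_i}\le\log\frac{s_t}{s_j}\le2\log\frac{d_t}{d_j}.
$$
Put $z=e^{-2H/k}$, and define the unit upper triangular matrix $\widetilde U_{ij}=z^{(j-i)/2}U_{ij}/d_i$. Using $z^{j-i}=(1-z)\sum_{l\ge j-i}z^l$, we obtain
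$$
\|\widetilde U\|_F^2-k\le2(1-z)\sum_{l\ge1}z^l\sum_j\log\frac{d_{\max(1,j-l)}}{d_j}\le2\Gamma(1-z)\sum_{l\ge1}lz^l\le\frac{k\Gamma}{H}.
$$
The middle inequality holds because each decrement $\log(d_t/d_{t+1})$ is counted at most $l$ times.

Since $\det\widetilde U=1$, its singular values satisfy
$$
\sum_i(\tilde\sigma_i^2-1-2\log\tilde\sigma_i)=\|\widetilde U\|_F^2-k.
$$
Every summand is nonnegative, and a singular value below $e^{-H}$ contributes at least $H$. Thus there are at most $k\Gamma/H^2$ such values. Undoing the diagonal scalings gives $\sigma_i(U)\ge d_ke^{-H}\tilde\sigma_i$. ∎

### B.2 One large Lagrange polynomial forces many small singular values

**Lemma 9.** *Let $X\subset[-1,1]$ consist of $k$ points at mutual distance at least $\rho$, where $\rho\le1$. Put $B=\max_x\|L_x\|_\infty$. If $r\ge1$ and $2r+2\le k$, there is an $(r+1)$-dimensional subspace of $\mathcal P_{k-1}$ on which*
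$$
\max_X|p|\le\frac{2(64k^2/\rho^2)^r}{B}\,\|p\|_\infty .
$$

*Proof.* Let $x_*$ attain $B$. Let $Z$ consist of the points at most $r$ places from $x_*$ in the ordering of $X$. Put $u(t)=\prod_{x\in X\setminus Z}(t-x)$. This polynomial is nonconstant, and $\log|u|$ is concave on the convex hull of $Z$.

By reflection, assume that $(\log|u|)'(x_*)\le0$. Then $u$ has a zero to the right of $x_*$, so $Z$ contains $r$ points to the right of $x_*$. Let $Z'$ consist of these points and $x_*$. Concavity gives $|u|\le|u(x_*)|$ on $Z'$.

Put $v(t)=\prod_{x\in X\setminus Z'}(t-x)$. It vanishes on $X\setminus Z'$, and
$$
\max_X|v|\le2^r|u(x_*)|,\qquad
\|v\|_\infty\ge2^{-r}B\prod_{x\in X\setminus\{x_*\}}|x_*-x|\ge2^{-r}B\rho^{2r}|u(x_*)|.
$$
By Markov's inequality, $|v|\ge\|v\|_\infty/2$ on an interval $I\subset[-1,1]$ of length $1/(2k^2)$. For $\deg q\le r$, Chebyshev's growth bound gives $\|q\|_\infty\le(16k^2)^r\max_I|q|$. Therefore
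$$
\|vq\|_\infty\ge\tfrac12(16k^2)^{-r}\|v\|_\infty\|q\|_\infty .
$$
The subspace $\{vq:\deg q\le r\}$ has the required property. ∎

### B.3 Proof of Theorem 3

The hypotheses give $d_1\le M$. Every $p$ with $\|p\|=1$ has $\max_Y|p|\ge M^{-2}$, so $d_k\ge M^{-2}$ and $\Gamma\le3\log M$.

At step $t$, an extremal polynomial has value $d_t$ at the new pivot and vanishes at the earlier pivots. Its derivative is bounded by $k^2M\le M^3$. Hence $X$ is $M^{-5}$-separated. This already proves the theorem for bounded $k$.

For larger $k$, take $r=\lceil(k/\log M)^{1/3}\rceil$. By Lemma 9 and the min–max principle, the $(r+1)$st smallest singular value of $U$ is at most $M^{Cr}/B$. By Lemma 8, it is at least $M^{-2}e^{-2H}$, where $H=\max(1,\sqrt{3k\log M/r})$. Thus
$$
\log B\le Cr\log M+2H\le C\big(k^{1/3}\log^{2/3}M+\log M\big).
$$
Finally, $\Lambda(X)\le kB$. ∎

## Appendix C. Proof details for the Runge phenomenon

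Throughout, $n$ is large and $k=\dim\mathcal P_n$. Constants may depend on $d$. Put
$$
N=n+1,\qquad\Delta=\pi/N,\qquad J=\lfloor N/8\rfloor,\qquad\varepsilon_i=(\log n)^{-(i-1)/2}.
$$

### C.1 A family of ellipses

Define
$$
\gamma_i(\theta)=(\cos(\theta+i\Delta),\cos(\theta-i\Delta),0,\dots,0),\qquad z(i,j)=\gamma_i(j\Delta),
$$
with indices modulo $2N$. The points $z(i,j)$ form the classical checkerboard Chebyshev lattice. Their coincidences are exactly those generated by
$$
z(i,j)=z(j,i)=z(-i,-j)=z(i+N,j+N).\tag{C.1}
$$

We use the ellipses $1\le i\le J$. Each carries $2N$ distinct lattice points. The point $z(i,j)$ belongs to another of these ellipses, $i'$, exactly when $j\equiv\pm i'\pmod N$. In particular, no lattice point belongs to three of them, and $z(i,0)$ belongs to only one.

For $p\in\mathcal P_n$, the function $p\circ\gamma_i$ is a trigonometric polynomial of degree at most $n$. Hence
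$$
\sum_{j\bmod 2N}(-1)^jp(z(i,j))=0.\tag{C.2}
$$

**Lemma 10 (Extension).** *Any data $g$ on $\{z(i,j):1\le i\le J\}$ that satisfy (C.2) for $1\le i\le J$ are the values of some $p\in\mathcal P_n$ with $\|p\|_\infty\le CN^2\max|g|$.*

*Proof.* Let $\mathcal B$ be the set of residues modulo $2N$ congruent to one of $\pm1,\dots,\pm J$ modulo $N$. Its complement has size $b\ge N$. Put $G(i,j)=g(z(i,j))$ when $i$ or $j$ lies in $\mathcal B$. For $i,j\notin\mathcal B$, define
$$
s_i=\sum_{l\in\mathcal B}(-1)^lG(i,l),\qquad s=\sum_{l\notin\mathcal B}(-1)^ls_l,
$$
$$
G(i,j)=-\frac{(-1)^js_i+(-1)^is_j}{b}+\frac{(-1)^{i+j}s}{b^2}.
$$
Then $G$ has the symmetries (C.1), all its alternating row and column sums vanish, and $|G|\le C\max|g|$.

Consequently, $G(i,j)=\Phi(i\Delta,j\Delta)$ for a unique trigonometric polynomial $\Phi(\alpha,\beta)$ of degree at most $n$ in each variable. It satisfies $|\Phi|\le CN^2\max|g|$. By uniqueness, $\Phi$ inherits the symmetries. It is therefore a trigonometric polynomial in $\beta+\alpha$ and $\beta-\alpha$ that is even in each. A frequency $(\xi,\zeta)$ becomes $((\zeta+\xi)/2,(\zeta-\xi)/2)$, whose absolute entries sum to $\max(|\xi|,|\zeta|)\le n$. Thus $\Phi=p(\cos(\beta+\alpha),\cos(\beta-\alpha))$, with $p$ of total degree at most $n$. Take $p$ independent of the remaining coordinates. ∎

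### C.2 A norming set with one graded relation

For $2\le i\le J$, put $t_i=(1-\varepsilon_i)\Delta$ and $u_i=\gamma_i(t_i)$. For $p\in\mathcal P_n$, the function
$$
\big(p(\gamma_i(\theta))-p(u_i)\big)\frac{\sin(\theta/2)}{\sin((\theta-t_i)/2)}
$$
is again a trigonometric polynomial of degree at most $n$. Its alternating sum therefore vanishes:
$$
\sum_j(-1)^j\kappa_{ij}\big(p(z(i,j))-p(u_i)\big)=0,\qquad\kappa_{ij}=\frac{\sin(j\Delta/2)}{\sin((j\Delta-t_i)/2)}.\tag{C.3}
$$
Here $\kappa_{i0}=0$, $\kappa_{i1}\asymp1/\varepsilon_i$, and $\kappa_{ij}\asymp1$ otherwise. The identity $\sum_j(-1)^j\cot((t-j\Delta)/2)=2N/\sin Nt$ gives
$$
\Big|\sum_j(-1)^j\kappa_{ij}\Big|=\frac{2N\sin(t_i/2)}{\sin Nt_i}\asymp\frac1{\varepsilon_i}.
$$
Thus (C.3) has the form
$$
p(z(i,1))=\alpha_ip(u_i)+\sum_{j\ne0,1}\beta_{ij}p(z(i,j)),\qquad|\alpha_i|\asymp1,\quad|\beta_{ij}|\asymp\varepsilon_i.\tag{C.4}
$$

Start from the lattice points on the $J$ ellipses. For each $i\ge2$, delete $z(i,0)$ and $z(i,1)$, and insert $u_i$. Call the resulting set $Z'$. Since $z(i,1)=z(1,i)$, substituting (C.4) into (C.2) for the first ellipse gives
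$$
\sum_{z\in Z'}c_zp(z)=0\qquad(p\in\mathcal P_n).\tag{C.5}
$$

Let $Z_1$ contain the $u_i$ and the remaining points of the first ellipse. For $i\ge2$, let $Z_i$ contain the lattice points of $Z'$ whose smallest ellipse index is $i$. A lattice point receives at most two contributions in (C.5), and $\varepsilon_{i+1}/\varepsilon_i\to0$. Therefore
$$
|c_z|\asymp\varepsilon_i\quad(z\in Z_i),\qquad|Z_i|\ge2N-4J-1\ge N.\tag{C.6}
$$

Conversely, suppose that data $g$ on $Z'$ satisfy (C.5). For $i\ge2$, define $g(z(i,1))$ by (C.4), and then $g(z(i,0))$ by (C.2). Lemma 10 now applies. The polynomial it supplies satisfies (C.4), so it also agrees with $g$ at every $u_i$. Its norm is at most $CN^3\max_{Z'}|g|$.

It follows that the polynomials vanishing on $Z'$ form a space of dimension $k+1-|Z'|$. Choose that many points of $K$ maximizing the absolute Vandermonde determinant for this space, and call them $Z_0$. Their Lagrange functions are bounded by $1$. Put $Z=Z_0\cup Z'$. Subtracting from $p$ the extension of $p|_{Z'}$, we obtain
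$$
|Z|=k+1,\qquad\|p\|_\infty\le n^C\max_Z|p|\quad(p\in\mathcal P_n).\tag{C.7}
$$
Up to scale, the only relation on $Z$ is (C.5), with $c_z=0$ on $Z_0$.

### C.3 Pivot order

We first allow repeated mesh points. Give every point of $Z_i$ multiplicity $\mu_i$, where
$$
\mu_0=N,\qquad\mu_{i+1}=\Big\lceil\Big(1+\frac{C_2\log n}{N}\Big)\mu_i\Big\rceil .
$$
For a fixed $C_2$, we have $\mu_{i+1}\le2\mu_i$, and $\mu_J$ is polynomial in $n$. Lemma 5 applies with $a_z=1/\mu_i$ on $Z_i$.

Suppose that $i<J$, that $Z_0,\dots,Z_{i-1}$ have been selected, and that $Z_{i+1},\dots,Z_J$ are untouched. If $i=0$, every unselected $z\in Z_i$ has $h_z=0$. Otherwise, (C.6) gives
$$
h_z\le\frac{C\varepsilon_i^2/\mu_i}{N\varepsilon_{i+1}^2/\mu_{i+1}}\le\frac{C\log n}{N},
$$
with $C$ independent of $C_2$. For large $C_2$, the residual at $z$ is therefore strictly larger than $1/\mu_{i+1}$. That number bounds all residuals in later groups, and copies of selected points have residual zero.

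Thus QRCP exhausts $Z_0,\dots,Z_{J-1}$ in order. Its output is $X=Z\setminus\{z_*\}$ for some $z_*\in Z_J$.

### C.4 Proof of Theorem 4

Let $F_n(x)=T_N(x_1)$. Then $F_n(\gamma_i(\theta))=(-1)^i\cos N\theta$, so its alternating sum on the first ellipse is $-2N$. Substituting $F_n$ into (C.3) and dividing by $\kappa_{i1}$ shows that it violates (C.4) by only $O(N\varepsilon_i)$. Since $\sum_{i\ge2}\varepsilon_i=o(1)$,
$$
\Big|\sum_zc_zF_n(z)\Big|\ge N.
$$
The interpolant $I_XF_n$ satisfies (C.5) and agrees with $F_n$ on $Z\setminus\{z_*\}$. Hence, for large $n$,
$$
\|I_XF_n\|_\infty\ge\frac{cN}{\varepsilon_J}-1>(\log n)^{n/20}.\tag{C.8}
$$

Now replace the copies of each point by distinct nearby points of $K$, keeping the original. We claim that (C.8) persists for all sufficiently small displacements. Otherwise, take violating runs with displacements tending to zero, and pass to a subsequence with the same pivot labels. For orthonormal rows, every squared pivot is at least $1/|Y|$. The limiting selected columns are therefore independent, and the residuals and interpolants converge. The limit is a valid run on the repeated mesh, which contradicts (C.8).

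This defines $Y_n$ for large $n$; for small $n$, take any unisolvent set. The sequence is weakly admissible by (C.7). Since $\|F_n\|_\infty=1$, (C.8) gives the bound on $\Lambda(X_n)$.

Finally, put $e_n=(\log n)^{-n/40}$. Choose $n_1<n_2<\cdots$ increasing so rapidly that
$$
\Lambda(X_{n_j})\sum_{l>j}e_{n_l}\le1\qquad\text{for every }j.
$$
The function $F=\sum_je_{n_j}F_{n_j}$ is entire, because $e_n^{1/n}\to0$. Interpolation of degree $n_j$ reproduces all terms before the $j$th. Therefore
$$
\|I_{X_{n_j}}F\|_\infty\ge(\log n_j)^{n_j/40}-1-\sum_le_{n_l}\longrightarrow\infty .\qquad∎
$$
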